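# Distributionally Robust Optimization with Matrix Moment Constraints beyond the Slater Condition: Duality Gaps and Consistent Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) with moment constraints is usually solved by dualizing the inner maximization problem, a step justified by a Slater type condition or by compactness. We study what happens when neither is available. For feasible systems of continuous matrix moment constraints on a closed subset of $\mathbb{R}^k$, we give a finite dimensional condition that is necessary and sufficient for the duality gap to vanish for all nonnegative continuous objectives with compact support. If the constraints bound a coercive moment, the same condition governs all bounded continuous objectives. When all moments up to order $d\ge 2$ are prescribed on $\mathbb{R}^k$, the gap vanishes for all feasible data and all such objectives exactly when $k=1$, $d\le 3$ or $(k,d)=(2,4)$. For even $d$ these are the cases of Hilbert's theorem on sums of squares. In all other cases, every closed unbounded support with nonempty interior admits a problem with primal value $0$ and dual value $1$. Deciding whether the condition fails is NP-hard. For feasible semialgebraic systems we also prove an error bound that needs no constraint qualification. Under Lipschitz assumptions and with a compact decision set, it implies that Monte Carlo discretization with a suitable vanishing tolerance converges to the true optimal value, even when there is a gap. The sampling distribution must cover the support and have finite moments of all orders, and the moment requirement cannot be dropped.

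**Key Words.** Matrix moment constraints, strong duality, truncated moment problem, Hilbert's theorem, error bounds, random discretization

## 1 Introduction

A decision maker often knows some moments of a random vector without knowing its distribution. Distributionally robust optimization evaluates each decision under the worst distribution consistent with that information. The approach goes back to Scarf [22]. See [2, 9] for later developments and [17] for a survey.

We consider the problem

$$\min_{x\in X}\ v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)] \tag{1.1}$$

with the ambiguity set

$$\mathcal P:=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\Psi(\xi)]\in\mu-\mathcal K\}. \tag{1.2}$$

Here $\Xi\subset\mathbb R^k$ is closed, $\Psi$ is a continuous map from $\Xi$ to a Euclidean space, $\mathcal K$ is a closed convex cone, and $\mathscr P(\Xi)$ is the set of distributions on $\Xi$ under which $\Psi$ is integrable. If $\mathcal K$ is a product of zero cones and positive semidefinite cones, then (1.2) is the system of matrix moment constraints of Xu, Liu and Sun [26]. We assume throughout that $\mathcal P\neq\emptyset$. Suprema are taken over distributions under which the objective is integrable.

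Most solution methods replace the inner supremum by its Lagrange dual. The two values agree if the moment data satisfy a Slater type condition (STC) or if $\Xi$ is compact [16, 23]. Xu, Liu and Sun point out that the STC is hard to verify and can fail. They propose a second sufficient condition, based on tightness and uniform integrability, which already fails for a fixed mean and variance on the line [26, Example 2.8]. Their example of a duality gap has an empty ambiguity set [26, Example 2.9]. Recent treatments of strong duality and dual attainment [13, 17] also give sufficient conditions. This leaves a basic question: *which feasible moment problems actually have a duality gap?*

A second question concerns computation. In [26], the support is replaced by a finite sample. The verifiable convergence conditions in [26, Corollary 4.1] require a compact support and strictly feasible inequalities, and equality constraints are left open. Later error bounds and discretization results [7, 18, 27] cover more general constraints under Slater type conditions. *Can a sampling scheme solve (1.1) without the STC, without compactness of $\Xi$ and without strong duality?*

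Some of our tools come from the truncated moment problem. Limits of moment vectors involve mass at infinity [4, 15], and the possible atoms of representing measures form the core variety [3, 10]. The existence of representing measures in low degree is studied in [8, 12]. We need to know something different, namely whether mass at infinity changes the optimal value when a representing measure does exist. The idea of characterizing good behaviour for all objectives at once appears, for semidefinite programs, in Pataki [19].

The main contributions are as follows.

- We introduce a finite dimensional *radial closedness condition* (RCC). It is equivalent to strong duality for all nonnegative continuous objectives with compact support and, for coercive systems, for all bounded continuous objectives (Theorem 2.1). It holds for quadratic matrix constraints on a closed cone if they bound the second moments and some feasible covariance matrix is nonsingular (Proposition 2.1).

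- We classify the problems in which all moments up to order $d\ge2$ are prescribed (Theorem 3.1). On $\mathbb R^k$, the RCC holds for all feasible data if and only if $k=1$, $d\le3$ or $(k,d)=(2,4)$. Outside this list, a closed support with nonempty interior has this property *only if it is compact*. Deciding whether the RCC fails is NP-hard, already for a given mean and covariance on the nonnegative orthant (Theorem 3.2).

- For semialgebraic systems, we prove a Hölder error bound that requires only feasibility. Its constant grows polynomially with the radius of the support of the distribution being tested. For coercive semialgebraic systems, a bound free of this radius holds in the bounded Lipschitz metric exactly under the RCC (Theorem 4.1).

- We add a vanishing tolerance to the scheme of [26]. For semialgebraic systems with a compact decision set and Lipschitz data, sampling from a projected Gaussian then yields the true optimal value and optimal solutions in the limit (Theorem 5.1). Sampling distributions with heavy tails can fail (Proposition 5.1).

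Throughout, cl, ri and span denote closure, relative interior and linear hull. We write $\operatorname{cone}A$ for the set of finite nonnegative combinations of points of $A$, and $K^*$ for the dual cone of $K$. The Euclidean norm is $|\cdot|$, and $B_R$ is the closed ball of radius $R$ about the origin. The Wasserstein distance of order one is $W_1$. The bounded Lipschitz metric $\mathsf d_{BL}(P,P')$ is the supremum of $\mathbb E_P[g]-\mathbb E_{P'}[g]$ over 1-Lipschitz functions with $|g|\le1$.

## 2 Strong duality for the inner maximization problem

Fix $x$ and write $f(\xi)$ for $f(x,\xi)$. Put

$$\phi:=(1,\Psi),\qquad b:=(1,\mu),\qquad K:=\{0\}\times\mathcal K,\qquad h_\lambda(\xi):=\langle\lambda,\phi(\xi)\rangle .$$

The inner problem and its Lagrange dual have the values

$$\vartheta(f):=\sup_{P\in\mathcal P}\mathbb E_P[f],\qquad \vartheta^D(f):=\inf\{\langle\lambda,b\rangle:\ \lambda\in K^*,\ h_\lambda\ge f\text{ on }\Xi\}, \tag{2.3}$$

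and $\vartheta(f)\le\vartheta^D(f)$. Define

$$\mathcal M:=\operatorname{cone}\phi(\Xi),\qquad \mathcal C:=\mathcal M+K .$$

We call the first coordinate of a vector in these cones its *mass*.

We repeatedly use Richter's theorem [20]. It states that if $g:\Xi\to\mathbb R^m$ is integrable under a finite measure $\nu$ carried by a Borel set $A$, then $\int g\,d\nu=\int g\,d\nu'$ for some measure $\nu'$ with at most $m$ atoms, all in $A$. In particular, $\mathcal M$ contains every integral $\int\phi\,d\nu$, and $\mathcal P\ne\emptyset$ means that $b\in\mathcal C$.

The smallest face of $\mathcal C$ containing $b$ is

$$F:=\{c\in\mathcal C:\ b-\epsilon c\in\mathcal C\text{ for some }\epsilon>0\}.$$

It has the standard properties

$$b\in\operatorname{ri}F,\qquad F=\mathcal C\cap\operatorname{span}F,\qquad c_1,c_2\in\mathcal C,\ c_1+c_2\in F\ \Rightarrow\ c_1,c_2\in F. \tag{2.4}$$

### 2.1 A necessary and sufficient condition

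**Definition 2.1 (Radial closedness)** The system (1.2) satisfies the RCC if

$$y\in\mathcal M,\quad b-y\in\operatorname{cl}\mathcal C\qquad\Longrightarrow\qquad b-ty\in\mathcal C\ \text{ for all }t\in[0,1). \tag{2.5}$$

In words, suppose that adding mass to a discrete measure $\nu$ can satisfy the constraints with arbitrarily small error. The RCC requires that adding mass to $t\nu$ can then satisfy them exactly, for every $t<1$.

**Definition 2.2 (Admissible objectives)** A *gauge* is a function $h_\lambda$ with $\lambda\in K^*$ and $h_\lambda\ge0$ on $\Xi$. The system is *coercive* if some gauge tends to $\infty$ as $|\xi|\to\infty$ in $\Xi$. A function $f$ is *admissible* if it is upper semicontinuous and bounded on bounded sets, and there is a gauge $h$ such that

- $|f|=o(1+h)$ at infinity, and
- either $f\ge0$, or $h\to\infty$ at infinity.

For a coercive system, every bounded continuous function is admissible. The next lemma is a version of Duffin's asymptotic duality [11].

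**Lemma 2.1 (The dual value)** *Let $f\ge0$. If $\nu$ is a finitely supported measure on $\Xi$ and $b-\int\phi\,d\nu\in\operatorname{cl}\mathcal C$, then $\int f\,d\nu\le\vartheta^D(f)$. If $f$ is also upper semicontinuous and vanishes outside a ball $B_R$, then equality holds for some such $\nu$.*

**Proof.** A dual feasible $\lambda$ satisfies $h_\lambda\ge f\ge0$, so it is nonnegative on $\operatorname{cl}\mathcal C$. Hence $\langle\lambda,b\rangle\ge\int h_\lambda\,d\nu\ge\int f\,d\nu$.

For the second claim, consider the convex cone

$$\mathcal G:=\Big\{\Big(\int\phi\,d\nu+c,\ r\Big):\ \nu\text{ is a finite measure on }\Xi\cap B_R,\ c\in\operatorname{cl}\mathcal C,\ r\le\int f\,d\nu\Big\}.$$

Along a convergent sequence in $\mathcal G$, the masses of the measures $\nu$ are bounded, because $c$ has nonnegative mass. Weak compactness and upper semicontinuity show that $\mathcal G$ is closed. Since $(b,0)\in\mathcal G$, the number $a:=\max\{r:(b,r)\in\mathcal G\}$ is finite and attained.

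Fix $\delta>0$ and separate $(b,a+\delta)$ from $\mathcal G$. We obtain $(\lambda,s)$ with $\langle\lambda,y\rangle\ge sr$ for all $(y,r)\in\mathcal G$ and $\langle\lambda,b\rangle<s(a+\delta)$. Since $(b,a)\in\mathcal G$, we have $s>0$, and we may take $s=1$. Then $\lambda\in K^*$, $h_\lambda\ge0$ on $\Xi$, and $h_\lambda\ge f$ on $\Xi\cap B_R$. Thus $\lambda$ is dual feasible, and $\vartheta^D(f)\le a$ follows. By Richter's theorem, $a$ is attained by a finitely supported measure. ■

**Theorem 2.1 (Characterization of strong duality)** *The following are equivalent.*

*(i) The RCC holds.*

*(ii) $\vartheta(f)=\vartheta^D(f)$ for every admissible $f$.*

*(iii) $\vartheta(f)=\vartheta^D(f)$ for every nonnegative continuous $f$ with compact support.*

**Proof.** (i) ⇒ (ii). Let $h=h_\lambda$ be a gauge for $f$ as in Definition 2.2.

First suppose that $f\ge0$ vanishes outside a ball. Take $\nu$ attaining equality in Lemma 2.1. By the RCC, for each $t\in[0,1)$ there is a measure $\nu'$ with $t\nu+\nu'\in\mathcal P$. Therefore $\vartheta(f)\ge t\,\vartheta^D(f)$, and we let $t\to1$.

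Next suppose only that $f\ge0$. Given $\epsilon>0$, choose $R$ such that $f\le\epsilon(1+h)$ outside $B_R$. Then

$$\vartheta^D(f)\le\vartheta^D(f\mathbb 1_{B_R})+\epsilon(1+\langle\lambda,b\rangle)\le\vartheta(f)+\epsilon(1+\langle\lambda,b\rangle).$$

Finally suppose that $h\to\infty$. Choose $C$ such that $f\ge-\epsilon h-C$, and put $f':=\max(f,-C)$. The previous case applies to $f'+C$, and $f\le f'\le f+\epsilon h$. Hence

$$\vartheta^D(f)\le\vartheta^D(f')=\vartheta(f')\le\vartheta(f)+\epsilon\langle\lambda,b\rangle .$$

In the last two cases, let $\epsilon\to0$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Let $y=\sum_{j=1}^Jw_j\phi(\xi^j)$, with distinct points and positive weights, and suppose that $b-y\in\operatorname{cl}\mathcal C$. For small $\delta>0$, choose Lipschitz functions $f_j:\Xi\to[0,1]$ with $f_j(\xi^j)=1$, supported in disjoint balls of radius $\delta$. The set

$$U:=\{u\in\mathbb R^J:\ \text{some }P\in\mathcal P\text{ satisfies }u_j\le\mathbb E_P[f_j]\text{ for all }j\}$$

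is convex and closed under decreasing coordinates. For $a\in\mathbb R^J_+$, assumption (iii) and Lemma 2.1 give

$$\sup_{u\in U}\langle a,u\rangle=\vartheta\Big(\sum_ja_jf_j\Big)=\vartheta^D\Big(\sum_ja_jf_j\Big)\ge\langle a,w\rangle .$$

Thus $w\in\operatorname{cl}U$, and there is $P\in\mathcal P$ with

$$\mathbb E_P[f_j]\ge(1-\delta)w_j\qquad\text{for all }j. \tag{2.6}$$

Consequently, $P$ dominates a measure $\nu_\delta$ that is carried by these balls and has mass $(1-\delta)w_j$ in the $j$th one. Put $y_\delta:=\int\phi\,d\nu_\delta$. Both $y_\delta$ and $b-y_\delta$ belong to $\mathcal C$, so $b-y_\delta\in F$ by (2.4). Continuity of $\phi$ gives $y_\delta\to y$ as $\delta\to0$. Hence $b-y\in\operatorname{cl}F$, and

$$b-ty=(1-t)b+t(b-y)\in\operatorname{ri}F\subset\mathcal C\qquad(0\le t<1).\qquad■$$

Both classical conditions are special cases. The STC says that $b$ is an interior point of $\mathcal C$, and (2.5) holds whenever $b\in\operatorname{ri}\mathcal C$. If $\Xi$ is compact, then $\mathcal C$ is closed, and (2.5) follows from convexity.

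### 2.2 Quadratic matrix moment constraints on cones

**Proposition 2.1 (Quadratic constraints)** *Assume: (a) $\Xi$ is a closed cone, not necessarily convex; (b) the entries of $\Psi$ are polynomials of degree at most two; (c) some gauge satisfies $h(\xi)\ge|\xi|^2$ on $\Xi$; (d) either $\Xi=\mathbb R^k$, or some distribution in $\mathcal P$ has a nonsingular covariance matrix. Then the RCC holds. In particular, there is no gap for continuous objectives $f=o(|\xi|^2)$.*

**Proof.** Write $z=(1,\xi)$ and $\phi(\xi)=\mathcal A(zz^T)$ with $\mathcal A$ linear. Let $y\in\mathcal M$, and suppose that $\int\phi\,d\nu_j+\eta_j\to b-y$ with $\eta_j\in K$. By (c), the matrices $\int zz^Td\nu_j$ are bounded. A subsequence converges to some $Z$ in the closed cone generated by $\{zz^T:z\in\mathbb R_+\times\Xi\}$, and $b-y\in\mathcal A(Z)+K$.

Let $Z_0$ be the moment matrix of a feasible distribution, chosen nonsingular if $\Xi\ne\mathbb R^k$. For $t\in[0,1)$, put $Z_t:=(1-t)Z_0+tZ$. Since $b-ty\in\mathcal A(Z_t)+K$, it suffices to represent $Z_t$ by a measure on $\Xi$.

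If $\Xi=\mathbb R^k$, a multiple of a possibly degenerate Gaussian does this, because $Z_t$ is positive semidefinite with positive mass. Otherwise, write

$$Z_t=\sum_l(u_l,\zeta_l)(u_l,\zeta_l)^T,\qquad u_l\ge0,\quad\zeta_l\in\Xi,$$

where the vectors with $u_l>0$ span $\mathbb R^{k+1}$. For fixed $\zeta_l$, the sum depends on $u$ only through $(\sum u_l^2,\sum u_l\zeta_l)$. The partial derivatives of this map with respect to the positive $u_l$ are $(2u_l,\zeta_l)$, and they span $\mathbb R^{k+1}$. By the implicit function theorem, we can make every $u_l$ positive without changing the sum. Then $\sum_lu_l^2\delta_{\zeta_l/u_l}$ represents $Z_t$. ■

The proposition covers the sets in [26, Examples 2.2–2.5] on $\mathbb R^k$ for all feasible parameter values. It also covers a fixed mean and nonsingular covariance on $\mathbb R^k_+$, even when the moment matrix lies on the boundary of the completely positive cone.

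## 3 Duality gaps with prescribed moments

In this section, $\Psi$ lists all monomials of degrees $1,\dots,d$, where $d\ge2$, and $\mathcal K=\{0\}$. Thus $\mathcal C=\mathcal M$. We regard moment vectors as linear functionals on polynomials of degree at most $d$. Then $\operatorname{cl}\mathcal M$ consists of the functionals that are nonnegative on every such polynomial that is nonnegative on $\Xi$.

We call $\Xi$ **gap-free in degree $d$** if the RCC holds for every feasible moment vector. The function $|\xi|^{2\lfloor d/2\rfloor}$ is a gauge tending to infinity. By Theorem 2.1, $\Xi$ is therefore gap-free exactly when $\vartheta(f)=\vartheta^D(f)$ for all feasible data and all bounded continuous $f$. The equality then extends to all continuous $f=o(|\xi|^{2\lfloor d/2\rfloor})$.

### 3.1 Cases without a gap

**Proposition 3.1 (Gap-free supports)** *The set $\Xi$ is gap-free in degree $d$ in each of the following cases:*

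*(i) $k=1$ and $\Xi$ is any closed set;*

*(ii) $\Xi=\mathbb R^k$ and $d\in\{2,3\}$;*

*(iii) $\Xi=\mathbb R^2$ and $d=4$.*

**Proof.** Let $P$ represent $b$, and let $y\in\mathcal M$ satisfy $b-y\in\operatorname{cl}\mathcal M$. Note that if $p\ge0$ on $\Xi$ and $b(p)=0$, then $y(p)=(b-y)(p)=0$.

Part (i). We may assume that $b\notin\operatorname{ri}\mathcal M$. There is then a nonzero polynomial $p$ of degree at most $d$ with $p\ge0$ on $\Xi$ and $b(p)=0$. Its zero set $S$ in $\Xi$ has at most $\deg p$ points, and $b-y=\sum_{s\in S}w_s\phi(s)$ for some real weights.

Prescribe arbitrary positive values on $S$, and interpolate them by a polynomial $q$ of degree less than $\deg p$. Then $q>0$ near $S$, and $p$ dominates $q$ at infinity in $\Xi$. Hence $q+Cp\ge0$ on $\Xi$ for large $C$, and so $\sum_sw_sq(s)\ge0$. It follows that all $w_s\ge0$. Thus $b-y\in\mathcal M$, which gives (2.5).

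Part (ii). Let $A$ be the affine hull of the support of $P$. Testing with squares of affine functions that vanish on $A$ shows that $y$ is represented on $A$. So $b-ty$ is a functional on polynomials restricted to $A$.

A nonnegative polynomial of degree at most three on $A$ is a sum of squares of affine functions. For an affine function $\ell$ that does not vanish identically on $A$,

$$(b-ty)(\ell^2)\ge(1-t)\,b(\ell^2)>0 .$$

Therefore $b-ty$ lies in the interior of the moment cone of $A$, and hence in $\mathcal M$.

Part (iii). Identify polynomials of degree at most four with ternary quartic forms. Then $\operatorname{cl}\mathcal M$ is generated by the evaluations at points of the real projective plane. Hilbert [14] proved that every nonnegative ternary quartic is a sum of squares. Hence

$$\operatorname{cl}\mathcal M=\{c:\ c(q^2)\ge0\text{ whenever }\deg q\le2\}. \tag{3.7}$$

Let $\mathcal N:=\{q:\deg q\le2,\ b(q^2)=0\}$. Let $W$ be its common zero set in $\mathbb R^2$, and let $\widehat W$ be the common real projective zero set of the corresponding quadratic forms. Since $P$ is carried by $W$, every quadratic vanishing on $W$ belongs to $\mathcal N$.

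We claim that $\widehat W$ is the closure of $W$ in the projective plane. This is clear if $\mathcal N=\{0\}$. Otherwise, let $z$ be a point at infinity outside that closure. We must find a conic that contains $W$ and misses $z$. By Bézout's theorem, there are three possibilities.

- *$W$ is finite.* It then has at most four points, no three of them collinear. Complete it to four affine points in general position. The conics through these points have no further common point.
- *$W$ is a line, a pair of lines or a nondegenerate conic.* Its closure is then the real projective zero set of a quadratic form.
- *$W$ is a line together with a point.* Take the union of that line and a line through the point that misses $z$.

This proves the claim. Consequently,

$$G:=\{c\in\operatorname{cl}\mathcal M:\ c(q^2)=0\text{ for all }q\in\mathcal N\}=\operatorname{cl}\operatorname{cone}\phi(W).$$

The form $q\mapsto b(q^2)$ is positive definite modulo $\mathcal N$. By (3.7), each $c\in G$ therefore satisfies $b-\epsilon c\in G$ for small $\epsilon>0$. So $b\in\operatorname{ri}G$. Since $b-y\in G$, we obtain $b-ty\in\operatorname{ri}G\subset\operatorname{cone}\phi(W)\subset\mathcal M$. ■

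The case analysis in part (iii) is close to the one underlying the quartic moment problem [8, 12].

### 3.2 Construction of gaps

Write $p_d$ for the homogeneous part of degree $d$ of a polynomial $p$. A unit vector $z$ is an *asymptotic direction* of $\Xi$ if $\zeta^j/|\zeta^j|\to z$ for some $\zeta^j\in\Xi$ with $|\zeta^j|\to\infty$.

**Lemma 3.1 (A certificate for a gap)** *Let $P_0$ and $P_1$ be distributions on $\Xi$ with disjoint finite supports, and let $z$ be an asymptotic direction of $\Xi$. Suppose that $\mathcal P=\{P_0\}$ and that, for some $c>0$,*

$$\mathbb E_{P_0}[p]-\mathbb E_{P_1}[p]=c\,p_d(z)\qquad\text{whenever }\deg p\le d. \tag{3.8}$$

*Then $\vartheta^D(f)\ge\mathbb E_{P_1}[f]$ for every $f\ge0$. In particular, some smooth compactly supported $f$ with values in $[0,1]$ has $\vartheta(f)=0$ and $\vartheta^D(f)=1$.*

**Proof.** If $p\ge f\ge0$ on $\Xi$, then $p_d(z)=\lim p(\zeta^j)/|\zeta^j|^d\ge0$. Hence $b(p)\ge\mathbb E_{P_1}[p]\ge\mathbb E_{P_1}[f]$. For the last claim, take $f=0$ on the support of $P_0$ and $f=1$ on that of $P_1$. ■

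**Example 3.1 (A polyhedral support)** Let

$$\Xi:=\operatorname{conv}\{(j,j^2):j=-d,\dots,d\}+\mathbb R_+(0,1).$$

Give the vertex $(j,j^2)$ the weight $2^{1-2d}\binom{2d}{d+j}$. Let $P_0$ consist of the vertices with $d+j$ even, and $P_1$ of the others. Their difference is a positive multiple of the finite difference of order $2d$. On the vertices, $\xi_2^d=\xi_1^{2d}$, while every other monomial of degree at most $d$ is a lower power of $\xi_1$. Thus (3.8) holds with $z=(0,1)$.

The function $\xi_2-\xi_1^2$ is nonnegative on $\Xi$ and vanishes only at the vertices. So any distribution with the moments of $P_0$ is carried by the $2d+1$ vertices. Its weights are determined by the moments of $\xi_1$ up to order $2d$. Hence $\mathcal P=\{P_0\}$, and Lemma 3.1 applies.

For $d=2$, the mean is $(0,1)$ and the covariance is $\operatorname{diag}(1,3)$. The convex objective $f(\xi)=|\xi_1|$ has

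$$\vartheta(f)=\tfrac12,\qquad\vartheta^D(f)=1,$$

where the upper bound on the dual value comes from $p=(1+\xi_1^2)/2$. Thus the cone in Proposition 2.1 cannot be replaced by a polyhedron.

Mapping each point to its six facet slacks transfers this example to $\mathbb R^6_+$. The covariance becomes singular and confines every feasible distribution to the image plane. Thus assumption (d) of that proposition cannot be dropped either.

In higher degrees, the moments alone can confine the distribution to a suitable curve.

**Proposition 3.2 (Gaps on all unbounded supports with interior)** *Suppose that $k\ge3$ and $d\ge4$, or that $k=2$ and $d\ge5$. If $\Xi$ is closed, unbounded and has nonempty interior, then the hypotheses of Lemma 3.1 hold for some moment vector.*

**Proof.** Choose a curve $\gamma$, a weight $\omega$ and numbers $m,\beta$ as follows.

| Case | $\gamma(t)$ | $\omega(t)$ | $m$ | $\beta$ |
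|---|---|---|---|---|
| A: $k\ge3$, $d\ge4$ | $(\cos t,\sin t,0,\dots,0,\cos2t)$ | $1$ | $2d$ | $0$ |
| B: $k=2$, $d\ge5$ odd | $(\cos t,-\cos2t)$ | $1$ | $2d$ | $\pi$ |
| C: $k=2$, $d\ge6$ even | $(\tan(t/2),\cos(t-1))$ | $\cos^d(t/2)$ | $3d/2$ | $d$ |

Step 1. For each monomial $p$ of degree at most $d$, the function $\omega\cdot(p\circ\gamma)$ is a trigonometric polynomial of degree at most $m$. Only $\xi_k^d$ reaches degree $m$. In case C, for example, $\xi_1^i\xi_2^j$ gives

$$\sin^i(t/2)\cos^{d-i}(t/2)\cos^j(t-1),$$

which has degree at most $d/2+j$. Expanding the term that comes from $\xi_k^d$, we find in all cases that

$$\omega(t)\,p(\gamma(t))=c_0\,p_d(e_k)\cos(mt-\beta)+(\text{terms of degree less than }m) \tag{3.9}$$

whenever $\deg p\le d$. Here $c_0>0$ and $e_k$ is the last coordinate vector.

For $i=0,1$, let $S_i$ consist of the $m$ solutions modulo $2\pi$ of $\cos(mt-\beta)=(-1)^i$. In case C, neither set contains $\pi$, because $d$ is not a multiple of $\pi$. Averaging (3.9) over $S_i$ gives the constant Fourier coefficient plus $(-1)^ic_0\,p_d(e_k)$. Taking $p=1$ shows that the two measures $\sum_{t\in S_i}\omega(t)\delta_{\gamma(t)}$ have equal mass. Their normalizations $P_0$ and $P_1$ therefore satisfy (3.8) with $z=e_k$.

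Step 2. We show that $P_0$ is the only distribution on $\mathbb R^k$ with its moments up to order $d$. Let $\Gamma$ be the curve given by

- in case A: $\xi_1^2+\xi_2^2=1$, $\ \xi_k=2\xi_1^2-1$, and $\xi_i=0$ for $2<i<k$;
- in case B: $\xi_2=1-2\xi_1^2$;
- in case C: $(1+\xi_1^2)\xi_2=(1-\xi_1^2)\cos1+2\xi_1\sin1$.

The squares of the defining polynomials have degree at most $d$ and vanish on the support of $P_0$. So any distribution $P$ with the same moments is carried by $\Gamma$. In cases A and C, $\Gamma$ is the image of $\gamma$. In case B, its remaining points have $\xi_2<-1$.

We next find a polynomial $g$ of degree at most $d$ such that

$$\omega(t)\,g(\gamma(t))=1-\cos(mt-\beta). \tag{3.10}$$

In cases A and B, take $g=1-T_d(\xi_k)$, where $T_d$ is the Chebyshev polynomial. In case B, this $g$ is also positive where $\xi_2<-1$, since $d$ is odd.

In case C, the cubic defining $\Gamma$ is irreducible, because it is linear in $\xi_2$ with coprime coefficients. The polynomials vanishing on $\Gamma$ are therefore its multiples. So the map $p\mapsto\omega\cdot(p\circ\gamma)$ has rank

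$$\binom{d+2}{2}-\binom{d-1}{2}=3d=2m .$$

This is the dimension of the space of trigonometric polynomials of degree at most $m$ whose term of degree $m$ is a multiple of $\cos(mt-\beta)$. By (3.9), the map is onto that space, and $g$ exists.

In each case, $g\ge0$ on $\Gamma$, and its zero set there is $\gamma(S_0)$. Since $\mathbb E_P[g]=0$, the distribution $P$ is carried by $\gamma(S_0)$. By (3.10), this set is disjoint from $\gamma(S_1)$.

It remains to check that the moments determine the weights. In case A, the moment functions include all trigonometric polynomials of degree at most $d$. In case C, after multiplication by $\omega$, they include all those of degree less than $m$. Either family interpolates arbitrary values on $S_0$. In case B, there are $d$ atoms with distinct first coordinates, so powers of $\xi_1$ suffice. Hence $P=P_0$.

Step 3. Since $\Xi$ is unbounded, it has an asymptotic direction $z$. Apply a map $\xi\mapsto\xi^0+\rho U\xi$, where $\xi^0$ is an interior point of $\Xi$, $U$ is orthogonal with $Ue_k=z$, and $\rho>0$ is small. Both finite supports are mapped into $\Xi$. Uniqueness is preserved, and (3.8) holds with $c$ multiplied by $\rho^d$. ■

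For $(k,d)=(3,4)$, the two distributions are uniform on the points $(\cos t,\sin t,\cos2t)$ with $t=j\pi/4$ and with $t=j\pi/4+\pi/8$, respectively. Their moments up to order four agree, except that $\mathbb E[\xi_3^4]$ equals $1/2$ for the first and $1/4$ for the second. The dual problem allows the missing $1/4$ to be supplied by mass at infinity. The primal problem does not, because its constraints confine all mass to a compact curve.

### 3.3 Classification by dimension and degree

**Theorem 3.1 (Classification of duality gaps)** *Suppose that all moments up to order $d\ge2$ are prescribed.*

*(i) If $k=1$, every closed support is gap-free.*

*(ii) If $k\ge2$ and $d\le3$, or if $(k,d)=(2,4)$, then $\mathbb R^k$ is gap-free, but some convex polyhedron with nonempty interior is not.*

*(iii) In all other cases, a closed support with nonempty interior is gap-free if and only if it is bounded.*

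*In the negative statements of (ii) and (iii), one can arrange that $\mathcal P$ is a singleton and that $\vartheta(f)=0$ and $\vartheta^D(f)=1$ for a smooth compactly supported $f$ with values in $[0,1]$.*

**Proof.** The positive statements follow from Proposition 3.1 and from the closedness of $\mathcal M$ for compact $\Xi$. For the negative statement in (ii), take the product of the polyhedron in Example 3.1 with $\mathbb R^{k-2}$. Set the additional coordinates to zero, which their second moments enforce. The negative statement in (iii) follows from Proposition 3.2 and Lemma 3.1. ■

The gaps in (iii) also occur for a newsvendor objective $(\langle a,\xi\rangle-s)_+$. Choose $a$ so that $\langle a,\xi\rangle$ has different laws under $P_0$ and $P_1$. The difference of the two expected losses is a nonzero continuous function of $s$. It has compact support and integral zero, because the first two moments agree. It therefore takes both signs, and Lemma 3.1 gives a gap for some $s$.

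The theorem also settles a question about the method of moments.

**Corollary 3.1 (Convergence of finitely many moments)** *Let $d\ge2$. The following statement is true if and only if $k=1$, $d\le3$ or $(k,d)=(2,4)$: whenever $P$ is the only distribution on $\mathbb R^k$ with its moments up to order $d$, convergence of those moments to the moments of $P$ implies weak convergence to $P$.*

**Proof.** In the listed cases, let $f$ be bounded and continuous. For each $\epsilon>0$, there is a polynomial $p\ge f$ of degree at most $d$ with $\mathbb E_P[p]\le\mathbb E_P[f]+\epsilon$. Convergence of the moments of a sequence $Q_j$ then gives $\limsup\mathbb E_{Q_j}[f]\le\mathbb E_P[f]$. The same holds for $-f$.

In the other cases, use Proposition 3.2. The normalizations of $P_1+cj^{-d}\delta_{jz}$ converge weakly to $P_1$, while their moments converge to those of $P_0$. ■

### 3.4 Complexity of verification

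One aim of [26] is to find conditions that are easy to check. Unless P = NP, no necessary and sufficient condition can be checked in polynomial time, even if a feasible distribution is supplied.

**Theorem 3.2 (Hardness of detecting a gap)** *Given a finitely supported distribution on $\mathbb R^k_+$ with rational data, it is NP-hard to decide whether the RCC fails for the set of distributions on $\mathbb R^k_+$ with the same mean and covariance. Here $k$ is part of the input.*

**Proof.** We reduce from 3-SAT. For an assignment $\tau\in\{0,1\}^n$, let $t_j(\tau)$ be the number of true literals in clause $j$. Define a nonnegative vector $z(\tau)$ with coordinates

$$u_i=\tau_i,\quad u_i'=1-\tau_i,\quad s_j=(1-t_j)_+,\quad s_j'=(t_j-1)_+,\quad z_0=\sum_js_j .$$

Thus $z_0$ counts the violated clauses. We use it as the homogenizing coordinate. Moment vectors become matrices, $\mathcal M$ is generated by the $zz^T$ with $z\ge0$ and $z_0>0$, and $\operatorname{cl}\mathcal M$ is generated by all $zz^T$ with $z\ge0$.

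Let $Z$ be the average of $z(\tau)z(\tau)^T$ over all assignments. Each entry of $z(\tau)z(\tau)^T$ is a sum of functions of at most six variables. So $Z$ is also the average over a 6-wise independent sample space, which can be constructed in polynomial time [1]. If that space contains a satisfying assignment, output the instance on $\mathbb R^6_+$ from Example 3.1. Otherwise, output the distribution with atoms $z(\tau)/z_0(\tau)$ and weights proportional to $z_0(\tau)^2$, for $\tau$ in the sample space. Its moment matrix is $b=Z/Z_{00}$.

Consider any decomposition $b=\sum_lz^l(z^l)^T$ with $z^l\ge0$. Each $z^l$ lies in the range of $Z$ and thus satisfies the linear relations

$$u_i+u_i'=w,\qquad s_j-s_j'=w-(\text{sum of the literal coordinates of clause }j),\qquad z_0=\sum_js_j$$

for a common $w$. The zero entries of $Z$ force $u_iu_i'=s_js_j'=0$. Hence each $z^l$ is a nonnegative multiple of some $z(\tau)$.

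If the formula is unsatisfiable, every $z(\tau)$ has $z_0>0$. Then $y\in\mathcal M$ and $b-y\in\operatorname{cl}\mathcal M$ imply $b-y\in\mathcal M$, so the RCC holds.

If the formula is satisfiable, let $y$ be the contribution of the non-satisfying assignments to the full average $Z/Z_{00}$. Then $b-y$ is a nonzero element of $\operatorname{cl}\mathcal M$ with zero mass. Under the RCC, every $b-ty$ with $t\in[0,1)$ would lie in the cone generated by the finitely many $z(\tau)z(\tau)^T$ with $z_0(\tau)>0$. That cone is closed, so it would contain $b-y$. But it has no nonzero element of zero mass. Hence the RCC fails. ■

## 4 Error bounds for the ambiguity set

For $P\in\mathscr P(\Xi)$, define the residual

$$r(P):=\operatorname{dist}(\mu-\mathbb E_P[\Psi],\mathcal K).$$

Under Slater type conditions, the distance from $P$ to $\mathcal P$ is bounded by a multiple of $r(P)$ [18, 27]. The proof of Corollary 3.1 shows that in general this distance need not even tend to zero with $r(P)$. We now determine what remains true.

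**Assumption 4.1** The sets $\Xi$ and $\mathcal K$ and the map $\Psi$ are semialgebraic.

We use the following form of the Łojasiewicz inequality [5, Proposition 2.6.2 and Theorem 2.6.6]. Let $g_1,g_2$ be continuous semialgebraic functions on a closed semialgebraic set, with $g_2=0$ wherever $g_1=0$. Then

$$|g_2(z)|\le C(1+|z|)^\alpha|g_1(z)|^\theta \tag{4.11}$$

for some $C,\alpha>0$ and $\theta\in(0,1]$.

**Theorem 4.1 (Error bounds without a constraint qualification)** *Let Assumption 4.1 hold.*

*(i) There are $C,\alpha,\theta>0$ with the following property. If $R\ge1$, $P$ is carried by $\Xi\cap B_R$ and $r(P)\le1$, then some $P'\in\mathcal P$ carried by $B_{CR}$ satisfies*

$$W_1(P,P')\le CR^\alpha r(P)^\theta. \tag{4.12}$$

*(ii) If the system is coercive, then the RCC holds if and only if there are $C,\theta>0$ such that*

$$\inf_{P'\in\mathcal P}\mathsf d_{BL}(P,P')\le C\,r(P)^\theta\qquad\text{for all }P\in\mathscr P(\Xi). \tag{4.13}$$

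**Proof.** We move the measure to the minimal face and then mix it with a point of that face. The first idea comes from facial reduction [6, 24], and the second from Robinson [21]. The constants $C,\alpha,\theta$ may change from line to line.

By Carathéodory's theorem and the Tarski–Seidenberg theorem, $\mathcal C$ and $F$ are semialgebraic. So is the nonempty closed set

$$V:=\{\xi\in\Xi:\ \phi(\xi)\in\operatorname{span}F\}.$$

We treat (i) and the forward direction of (ii) together. Put $(\mathcal D,G):=(K,K\cap F)$ for (i), and $(\mathcal D,G):=(\mathcal C,F)$ for (ii).

Step 1. For a measure $\nu$ on $\Xi\cap B_R$ of mass at most one, put $y:=\int\phi\,d\nu$ and

$$g_1(\nu):=\operatorname{dist}(b-y,\mathcal D),\qquad g_2(\nu):=\int\operatorname{dist}(\xi,V)\,d\nu+\operatorname{dist}(b-y,G).$$

By Richter's theorem, both values are reproduced by a measure on $\Xi\cap B_R$ with a fixed number of atoms. They are continuous semialgebraic functions of its atoms and weights.

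Moreover, $g_1=0$ implies $g_2=0$. In case (i), apply (2.4) to $b=y+(b-y)$. In case (ii), the RCC lets us apply (2.4) to $b=ty+(b-ty)$ for $0<t<1$. This puts the atoms in $V$ and $b-ty$ in $F$, and we let $t\to1$. Hence (4.11) gives

$$g_2(\nu)\le CR^\alpha g_1(\nu)^\theta .$$

Step 2. Suppose that $g_1(\nu)\le\epsilon$, where $0<\epsilon\le1$. Let $\nu'$ be the image of $\nu$ under a Borel nearest point map onto $V$. It is carried by $B_{CR}$. Another application of (4.11) gives

$$|\phi(\xi)-\phi(\xi')|\le CR^\alpha|\xi-\xi'|^\theta\qquad\text{on }\Xi\cap B_{CR}.$$

By Step 1 and Jensen's inequality, there is $c\in G$ such that

$$e:=b-\int\phi\,d\nu'-c\ \in\ \operatorname{span}F,\qquad|e|\le CR^\alpha\epsilon^\theta .$$

Since $b\in\operatorname{ri}F$, some polytope in $F$ contains a relative neighbourhood of $b$. Hence there are $\rho>0$ and a finite set $V_0\subset V$, both independent of $\nu$, such that

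$$b+u\in\operatorname{cone}\phi(V_0)+K\qquad\text{for all }u\in\operatorname{span}F\text{ with }|u|\le\rho .$$

With $s:=|e|/(\rho+|e|)$, we have

$$b=(1-s)\Big(\int\phi\,d\nu'+c\Big)+s\Big(b+\rho\frac{e}{|e|}\Big),$$

where the last term is omitted if $e=0$. Consequently, there is a measure $\nu''$ with

$$P':=(1-s)\nu'+\nu''\in\mathcal P,\qquad s\le CR^\alpha\epsilon^\theta. \tag{4.14}$$

In case (i), $c\in K$, so $\nu''$ can be taken on $V_0$.

Step 3. We may assume that $0<r(P)\le1$, since otherwise there is nothing to prove. For (i), take $\nu=P$ and $\epsilon=r(P)$. Then $\nu''$ has mass $s$, and $W_1(P,P')\le g_2(P)+CRs$. This proves (4.12).

For (ii), let $h_\lambda$ be a gauge tending to infinity. Since it is semialgebraic, it grows at least like a positive power of $|\xi|$. Also, $\mathbb E_P[h_\lambda]\le\langle\lambda,b\rangle+|\lambda|$. So $P(|\xi|>R)\le CR^{-\gamma}$ for some $\gamma>0$. Let $\nu$ be the restriction of $P$ to $B_R$. Then $g_1(\nu)\le r(P)$, and (4.14) gives

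$$\mathsf d_{BL}(P,P')\le g_2(\nu)+2P(|\xi|>R)+2s\le C\big(R^{-\gamma}+R^\alpha r(P)^\theta\big).$$

Choosing $R=r(P)^{-\theta/(2\alpha)}$ proves (4.13).

Step 4. Conversely, assume (4.13). Let $\nu=\sum_jw_j\delta_{\xi^j}$ and $y=\int\phi\,d\nu$ satisfy $b-y\in\operatorname{cl}\mathcal C$. There are measures $\nu_l$ such that the masses of $\nu+\nu_l$ tend to one and the residuals of their normalizations tend to zero. By (4.13), some $P\in\mathcal P$ satisfies (2.6) for the Lipschitz functions $f_j$ used there. The end of the proof of Theorem 2.1 now gives the RCC. ■

## 5 Random discretization without a Slater condition

Bound (4.12) shows that a distribution with residual $\epsilon$ can stay far from $\mathcal P$ only if it uses points whose norm is at least of the order of a fixed power of $1/\epsilon$. A sample with light tails eventually contains no such points when the tolerance decays polynomially. This suggests the following scheme.

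Let $\xi^1,\xi^2,\dots$ be independent samples from a distribution $Q$ on $\Xi$. Fix $a\in(0,1/k)$, and define

$$\mathcal P_N:=\{P\text{ carried by }\{\xi^1,\dots,\xi^N\}:\ r(P)\le N^{-a}\},\qquad v_N(x):=\max_{P\in\mathcal P_N}\mathbb E_P[f(x,\xi)]. \tag{5.15}$$

By the minimax theorem on the simplex,

$$v_N(x)=\inf_{\Lambda\in\mathcal K^*}\Big\{\max_{j\le N}\big[f(x,\xi^j)-\langle\Lambda,\Psi(\xi^j)-\mu\rangle\big]+N^{-a}|\Lambda|\Big\}. \tag{5.16}$$

Thus the scheme differs from the sampled dual problem in [26] only by a norm penalty on the multipliers.

**Assumption 5.1**

(a) $\Psi$ is locally Lipschitz, $X$ is nonempty and compact, and $f$ is continuous. There are $L,q\ge0$ such that, for all $x\in X$ and $\xi,\xi'\in\Xi$,

$$|f(x,\xi)-f(x,\xi')|\le L(1+|\xi|+|\xi'|)^q|\xi-\xi'| .$$

(b) For each $R$ there is $c_R>0$ such that $Q(\xi+B_\delta)\ge c_R\delta^k$ for all $\xi\in\Xi\cap B_R$ and $\delta\in(0,1]$.

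(c) $Q$ has finite moments of all orders.

For every closed $\Xi$, conditions (b) and (c) hold if $Q$ is the law of a nearest point in $\Xi$ to a standard Gaussian vector. Neither this choice nor the tolerance depends on the moment constraints.

**Theorem 5.1 (Convergence of scheme (5.15))** *Under Assumptions 4.1 and 5.1, there is $\sigma>0$ such that the following hold almost surely.*

*(i) For all large $N$, $\mathcal P_N\ne\emptyset$ and $v_N(x)\le v(x)+N^{-\sigma}$ for every $x\in X$.*

*(ii) $\min_Xv_N\to\min_Xv$, where the limit may be $+\infty$. Every cluster point of a sequence of minimizers of $v_N$ solves (1.1).*

**Proof.** Fix $a'\in(a,1/k)$. For an integer $R$, take an $N^{-a'}$-net of $\Xi\cap B_R$ with $O(N^{a'k})$ points. By (b), the probability that the sample misses a given ball of this net is at most $\exp(-c_RN^{1-a'k})$. The Borel–Cantelli lemma gives, almost surely,

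$$\sup_{\xi\in\Xi\cap B_R}\ \min_{j\le N}|\xi-\xi^j|\le2N^{-a'}\qquad\text{for each }R\text{ and all large }N. \tag{5.17}$$

By (c) and the same lemma, $R_N:=\max(1,|\xi^1|,\dots,|\xi^N|)$ is almost surely $O(N^\delta)$ for every $\delta>0$. We work on the event where both statements hold.

Part (i). Take any finitely supported $P\in\mathcal P$, and move each atom to its nearest sample point. By (5.17), the resulting distribution $P_N$ has residual $O(N^{-a'})$. Hence $P_N\in\mathcal P_N$ for large $N$.

Next, apply Theorem 4.1(i) to an arbitrary member of $\mathcal P_N$. Together with (a), it gives

$$v_N(x)\le v(x)+CR_N^{\alpha+q}N^{-a\theta}\qquad\text{for all }x\in X.$$

This proves (i) with $\sigma=a\theta/2$.

Part (ii). Suppose that $x_N\to x$ along a subsequence. With $P$ and $P_N$ as above,

$$\liminf v_N(x_N)\ge\lim\mathbb E_{P_N}[f(x_N,\xi)]=\mathbb E_P[f(x,\xi)].$$

By Richter's theorem, $v(x)$ is the supremum of the right-hand side over finitely supported $P\in\mathcal P$. Thus $\liminf v_N(x_N)\ge v(x)$.

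If the $x_N$ are minimizers, part (i) gives $\limsup v_N(x_N)\le\inf_Xv$. So $x$ is optimal, and the values converge along this subsequence. Compactness of $X$ completes the proof. ■

In the examples of Theorem 3.1, the sampled dual (5.16) therefore converges to the primal value $0$, although the unsampled dual has value $1$. For semidefinite programs with a duality gap, it is known that the relative sizes of two perturbations determine the limiting value [25]. Here the corresponding balance is between the tolerance and the tails of $Q$.

**Proposition 5.1 (Light tails are necessary)** *Let $\Xi=\mathbb R^k$, and let $Q$ satisfy Assumption 5.1(b) but not (c). Then there are feasible polynomial equality constraints and a linear objective, independent of $x$, such that $v=0$ and $\limsup v_N\ge1$ almost surely.*

**Proof.** Choose $s>0$ with $\mathbb E_Q|\xi|^s=\infty$ and an integer $m$ with $4(m-1)\ge s$. Put $g(\xi):=|\xi|^2|\xi-e_1|^2$ and $f(\xi):=\xi_1$, and impose

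$$\mathbb E_P[g]=0,\qquad\mathbb E_P[g^m-\xi_1]=0 .$$

Then $\mathcal P=\{\delta_0\}$ and $v=0$.

By the second Borel–Cantelli lemma, almost surely $|\xi^N|>N^{1/s}$ for infinitely many $N$. For such $N$, put weight $g(\xi^N)^{-m}$ on $\xi^N$, and put the remaining weight on the sample point nearest to $e_1$. The distant atom contributes exactly $1$ to $\mathbb E[g^m]$, and $O(1/N)$ to each of $\mathbb E[g]$ and $\mathbb E[\xi_1]$. By (5.17), which uses only (b), the residual is $O(N^{-a'})$. The distribution therefore belongs to $\mathcal P_N$ for large $N$ in this subsequence, and its objective value tends to $1$. ■

The same constraints show that some tolerance is needed. With zero tolerance and nonatomic $Q$, the sampled ambiguity set is almost surely empty for every $N$.

## 6 Conclusion

For feasible continuous moment systems, strong duality for all admissible objectives is equivalent to one finite dimensional condition. With all moments up to an even order prescribed on $\mathbb R^k$, this condition holds for all feasible data exactly in Hilbert's cases. Among odd orders, it also does so for $d=3$ and for $k=1$. For all other dimensions and degrees $d\ge2$, and for closed supports with nonempty interior, only compactness rules out a gap for all data. A gap need not prevent computation, however. Under Assumptions 4.1 and 5.1, sampling with light tails and a small penalty on the multipliers recovers the true value.

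Two questions remain open here. In the cases of Theorem 3.1(ii), we have not described all gap-free supports. The exponents in Theorem 4.1 are not explicit, and Theorem 5.1 gives a rate only for overestimation, so it does not provide a sample size for a prescribed accuracy.
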